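# A criterion of internal stability for linear formations with an arbitrary graph and an arbitrary affine error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We obtain a necessary and sufficient condition for internal stability of a linear formation with an arbitrary directed graph and an arbitrary affine error. Each follower may use any causal control that is Lipschitz on bounded sets of its measurements. The condition is that a linear system is solvable and one polynomial is Hurwitz. When it holds, periodic affine controls with finite memory suffice and give the best possible decay exponent.

*Keywords:* formation, input-to-state stability, directed graph, aggregated error, fixed mode, periodic control.

## 1. Introduction

A formation is a finite group of controlled objects that must keep a prescribed relative position while each object observes only some of the others. Tanner, Pappas and Kumar [1, 2] proposed to assess it by an input-to-state estimate in the sense of Sontag [3], which bounds the error in terms of its initial value and the leaders' inputs. Following [4], we call a formation internally stable if controls giving such an estimate exist.

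Lakeyev [4, Theorem 1] found a criterion of internal stability for linear objects under three restrictions:

- the graph is acyclic;
- the error comprises the full relative state on every edge;
- the followers use static affine feedback.

He observed that with several leaders his conditions cannot be met by real objects. He suggested aggregated errors as a remedy [4, Remark 5], but gave no criterion for them. Recent work on heterogeneous objects with matrix weights [5] concerns a single leader and a prescribed static protocol.

The other closely related subject is decentralized stabilization of an equilibrium. For time-invariant controllers the obstruction is an unstable fixed mode [6]. Controllers can also signal to each other through the plant [7], and periodic feedback removes some fixed modes [8]. The remaining obstructions were identified in [9, 10]. We use both ideas, signalling and periodicity.

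These results do not decide internal stability. A formation moves along the set of zero error, and an error that is initially zero must stay zero. An object may therefore signal only by motions that respect this requirement, and which motions do so depends on what the other objects already know.

Theorem 1 below removes all three restrictions of [4]. Its conditions are necessary for all causal controls that are Lipschitz on bounded sets, including nonlinear, time-varying and dynamic ones. They are sufficient for periodic affine controls with finite memory, and they determine the optimal decay exponent. Corollary 1 makes the criterion explicit for edge errors and contains the criterion of [4]. Corollary 2 does so for nondegenerate aggregated errors, when the graph is acyclic or every follower has a nonzero input matrix.

## 2. Basic notions and definitions

**Definition 1.** A *linear formation* consists of the following data.

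1) A directed graph $G=(V,E)$ without loops, $V=\{1,\dots,l\}$. Cycles are allowed. Put $L_i=\{j\mid (i,j)\in E\}$. The elements of $V_0=\{i\mid L_i=\varnothing\}$ are the *leaders*, and the other objects are the *followers*. The set $V_0$ may be empty.

2) Equations of motion
$$\dot x_i=A_ix_i+B_iu_i,\qquad x_i\in\mathbb R^{n_i},\quad u_i\in\mathbb R^{m_i}.$$
The full state is $x=(x_1,\dots,x_l)\in X=\mathbb R^\nu$. Object $i$ measures $y_i=C_ix=(x_i,(x_j)_{j\in L_i})$.

3) An *error* $z=Hx+h$, where the matrix $H$ and the vector $h$ are arbitrary.

When all $n_i=n$, the two main examples are the *edge errors* of [4] and the *aggregated errors*, with $n\times n$ weights $P_{ij}$:
$$z_{ij}=x_i+d_{ij}-x_j\quad((i,j)\in E),\qquad e_i=\sum_{j\in L_i}P_{ij}z_{ij}\quad(i\notin V_0).\tag{1}$$

Put $\hat B_i=B_i$ for followers and $\hat B_i=0$ for leaders. Object $i$ is *active* if $\hat B_i\ne0$, and *passive* otherwise. With $A=\operatorname{diag}(A_i)$ and $B=\operatorname{diag}(\hat B_i)$,
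$$\dot x=Ax+Bu+f(t),\tag{2}$$
where $f_i=B_iu_i$ for leaders and $f_i=0$ for followers. We write $B^i$ for the $i$-th block column of $B$ and put $M=\ker H$. If a matrix $\Psi$ preserves $M$, then $\bar\Psi$ denotes the induced operator on $X/M\cong\operatorname{Im}H$.

The leaders' controls are continuous functions of time. For the followers we consider three classes $\mathcal U^{aff}\subset\mathcal U^{per}\subset\mathcal U^{Lip}$.

- $\mathcal U^{aff}$ consists of the static laws $u_i=S_iy_i+k_i$. This is the class used in [4].

- $\mathcal U^{per}$ consists of the periodic affine laws
$$u_i(kT+t)=S_iy_i(kT+t)+\sum_{t_r\le t}G_{ir}(t)\,y_i(kT+t_r)+g_i(t),\qquad 0\le t<T,\quad k=0,1,\dots$$
There are finitely many sampling instants $t_r\in[0,T)$, and $G_{ir}$, $g_i$ are bounded and piecewise continuous.

- $\mathcal U^{Lip}$ consists of the laws $u_i=\kappa_i[y_i]$, where $\kappa_i$ sends continuous functions to locally bounded measurable ones and satisfies the following condition. For all $\theta,\rho>0$ there is $\Lambda$ such that
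$$\|\kappa_i[y](t)-\kappa_i[y'](t)\|\le\Lambda\max_{\tau\le t}\|y(\tau)-y'(\tau)\|\tag{3}$$
whenever $t\le\theta$ and $\|y\|,\|y'\|\le\rho$ on $[0,t]$.

The last class includes locally Lipschitz static feedback, dynamic controllers with Lipschitz right-hand sides and outputs, delays and sampling. Picard iteration gives local existence and uniqueness for the closed loop.

As usual, $\mathcal K$ is the class of continuous strictly increasing functions on $[0,\infty)$ that vanish at $0$. A continuous function $\beta(a,t)$ belongs to $\mathcal{KL}$ if $\beta(\cdot,t)\in\mathcal K$ for each $t$ and $\beta(a,t)\to0$ as $t\to\infty$ for each $a$.

**Definition 2** (cf. [4]). A formation is *internally stable* in a class $\mathcal U$ if there are $\beta\in\mathcal{KL}$ and $\gamma_i\in\mathcal K$ with the following property. For any leaders' controls there are followers' controls in $\mathcal U$ for which all solutions exist on $[0,\infty)$ and
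$$\|z(t)\|\le\beta(\|z(0)\|,t)+\sum_{i\in V_0}\gamma_i\Big(\sup_{\tau\le t}\|u_i(\tau)\|\Big).\tag{4}$$
Property $(\mathrm{IS})_0$ is the same requirement for zero leaders' controls only.

## 3. Necessary conditions for property $(\mathrm{IS})_0$

The first condition says that the set of zero error can be made invariant by local static feedback. It is a decentralized form of controlled invariance [11]. All proofs are collected in the Appendix.

**Proposition 1.** *If $(\mathrm{IS})_0$ holds in $\mathcal U^{Lip}$, then there are vectors $x^\circ,u^\circ$ and a matrix $S$ with block rows $S_iC_i$ such that*
$$Hx^\circ+h=0,\qquad H(Ax^\circ+Bu^\circ)=0,\qquad H(A+BS)|_M=0.\tag{5}$$

System (5) is linear in $x^\circ$, $u^\circ$ and the $S_i$. For the rest of the section fix any solution of it, and put
$$F=A+BS,\qquad x^*(t)=x^\circ+\int_0^te^{\tau F}(Ax^\circ+Bu^\circ)\,d\tau .$$
Then $FM\subset M$ and $Hx^*(t)+h=0$. The substitution $\tilde x=x-x^*$, $u=u^\circ+S(x-x^\circ)+v$ turns (2) into
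$$\dot{\tilde x}=F\tilde x+Bv+f,\qquad z=H\tilde x.\tag{6}$$
If $u_i$ satisfies (3) as a function of $y_i$, then $v_i$ satisfies it as a function of $C_i\tilde x$.

We now define subspaces $N_i^r\subset X$ and linear spaces $\mathcal R^r$ of matrices $K$ with block rows $K_i\in\mathbb R^{m_i\times\nu}$:
$$
\begin{aligned}
N_i^0&=\{\xi\mid C_iF^k\xi=0\ \text{ for all }k\ge0\},\\
\mathcal R^r&=\{K\mid BKM\subset M,\ \ K_iN_i^r=0\ \text{ for all }i\},\\
N_i^{r+1}&=\{\xi\in N_i^0\mid BK\xi\in N_i^0\ \text{ for all }K\in\mathcal R^r\}.
\end{aligned}\tag{7}
$$
Informally, $N_i^r$ consists of the initial deviations that object $i$ cannot tell from zero after $r$ rounds of signalling. The space $\mathcal R^r$ consists of the joint actions $v=K\tilde x(0)$ that are then available and preserve a zero error.

By induction, the $N_i^r$ decrease and the $\mathcal R^r$ increase with $r$. They therefore become constant after at most $l\nu$ steps. Denote the limits by $N_i$ and $\mathcal R$.

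**Proposition 2.** *The matrices $F$ and $BK$, $K\in\mathcal R$, preserve $M$ and every $N_i$.*

Put $\mathcal J=\operatorname{span}\{F^kBK\mid 0\le k<\nu,\ K\in\mathcal R\}$. Since $F\mathcal J\subset\mathcal J$, the real polynomials $p$ with
$$Hp(F)\in H\mathcal J,\qquad\text{that is,}\qquad p(\bar F)\in\bar{\mathcal J},$$
form an ideal. It contains the characteristic polynomial of $F$.

**Definition 3.** The monic generator $\mu$ of this ideal is the *fixed polynomial*. A *fixed pair* is a pair of $F$-invariant subspaces $W_0\subset W_1$ such that $M\subset W_0$ and $BKW_1\subset W_0$ for all $K\in\mathcal R$.

**Proposition 3.** *Every root of $\mu$ is an eigenvalue of $F$ on $W_1/W_0$ for some fixed pair.*

The definition of a fixed pair involves only linear actions. The next statement shows that nonlinear controls cannot overcome such a pair either, even when its eigenvalues are purely imaginary.

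**Proposition 4.** *Let $(\mathrm{IS})_0$ hold in $\mathcal U^{Lip}$ with a function $\beta$. For every fixed pair and every $a>0$ there is $c>0$ such that the operator induced by $e^{tF}$ on $W_1/W_0$ has norm at most $c\,\beta(a,t)$ for all $t\ge0$.*

## 4. Necessary and sufficient conditions for internal stability

Put $\alpha_*=-\max\{\operatorname{Re}\lambda\mid\mu(\lambda)=0\}$. The polynomial $\mu=1$ is regarded as Hurwitz, with $\alpha_*=+\infty$.

**Theorem 1.** *For any linear formation the following statements are equivalent:*

*(a) property $(\mathrm{IS})_0$ holds in $\mathcal U^{Lip}$;*

*(b) the formation is internally stable in $\mathcal U^{Lip}$;*

*(c) the formation is internally stable in $\mathcal U^{per}$;*

*(d) system (5) is solvable, and $\mu$ is Hurwitz for some (equivalently, for every) solution of it.*

*Suppose that they hold. Then for every $T>0$ there are controls in $\mathcal U^{per}$ of period $T$, independent of the leaders' controls, such that for each $\alpha\in(0,\alpha_*)$ and some $c=c(\alpha)$,*
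$$\|z(t)\|\le ce^{-\alpha t}\|z(0)\|+c\sup_{\tau\le t}\|f(\tau)\|\tag{8}$$
*for all initial states and all continuous $f:[0,\infty)\to X$ in (2).*

*If $\mu=1$ and $f=0$, these controls give $z(t)=0$ for $t\ge T$. If $\mu\ne1$, every function $\beta$ attainable in $\mathcal U^{Lip}$ satisfies $\inf_{t\ge0}e^{\alpha_*t}\beta(a,t)>0$ for each $a>0$.*

**Remark 1.** To check (d), one solves (5), runs (7), finds $\mu$ from a linear dependence and applies the Routh–Hurwitz test. The number of arithmetic operations is polynomial in the dimensions of the data.

We next make the criterion explicit for the errors (1). Let $\mathcal S_i$ be the set of states that the system $(A_i,\hat B_i)$ can drive to zero asymptotically. It is the sum of the reachable subspace and the stable spectral subspace. It is unchanged by state feedback, and it is the whole space exactly when the pair is stabilizable [12].

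Let $G_a$ be obtained from $G$ by deleting the edges that leave passive objects. A *terminal component* is a strongly connected component of $G_a$ that no edge of $G_a$ leaves.

**Corollary 1.** *A formation with edge errors and a weakly connected graph is internally stable in $\mathcal U^{Lip}$ if and only if the following conditions hold.*

*1) There are vectors $D_i$ with $d_{ij}=D_i-D_j$ for all $(i,j)\in E$.*

*2) There are a matrix $A_*$ and a vector $a_*$ such that the equations*
$$\hat B_i\Theta_i=A_*-A_i,\qquad \hat B_ik_i=a_*+A_iD_i$$
*are solvable for all $i\in V$.*

*3) If there are several terminal components, then $A_*$ can be chosen Hurwitz. If there is only one, $R$, then $(A_i,\hat B_i)$ is stabilizable for $i\notin R$ and*
$$\operatorname{codim}\bigcap_{i\in R}\mathcal S_i=\sum_{i\in R}\operatorname{codim}\mathcal S_i.\tag{9}$$

*If there is at least one leader, the controls can be chosen in $\mathcal U^{aff}$.*

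**Remark 2.** Let $G$ be acyclic, let object 1 be a leader, and normalize $D_1=0$. Then $A_*=A_1$ and $a_*=0$, and (9) is automatic. With several leaders $A_1$ is Hurwitz, so 2) gives $A_i=A_1$ and $D_i=0$ for every leader. This yields the conditions of [4, Theorem 1], which are thus necessary in the whole class $\mathcal U^{Lip}$.

Without leaders, no object need be stabilizable. For instance, take two objects in $\mathbb R^2$ that observe each other, with $A_1=A_2=0$, $B_1=(1,0)^\top$ and $B_2=(0,1)^\top$. They satisfy (9).

Call an aggregated error *nondegenerate* if the square matrix $\Omega$ formed by the followers' columns of $H$ is nonsingular. For an acyclic graph this means that every $P_i=\sum_{j\in L_i}P_{ij}$ is nonsingular. Let $x_0$ be the vector of all leaders' states, and let $A_0=\operatorname{diag}(A_i)_{i\in V_0}$. For a nondegenerate error the set $e=0$ has the form $x_i=\Pi_ix_0+p_i$, $i\in V$.

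**Corollary 2.** *Let the aggregated error be nondegenerate. Suppose that $G$ is acyclic or that all followers are active. The formation is internally stable in $\mathcal U^{Lip}$ if and only if, for every follower $i$,*

*1) the pair $(A_i,B_i)$ is stabilizable;*

*2) the following equations are solvable for $S_{ij}$ and $k_i$:*
$$B_i\sum_{j\in L_i\cup\{i\}}S_{ij}\Pi_j=\Pi_iA_0-A_i\Pi_i,\qquad B_ik_i=-A_ip_i.\tag{10}$$

*If $G$ is acyclic, the controls can be chosen in $\mathcal U^{aff}$.*

**Remark 3.** Equations (10) are regulator equations [13] with a locality constraint. They confirm the suggestion made in [4, Remark 5].

Take three planar double integrators, where objects 1 and 2 are leaders observed by object 3. Let $P_{31}$ and $P_{32}$ project onto the position and velocity along the first and second axis respectively. These projectors commute with the common matrix $A_3$. Both right-hand sides of (10) vanish for arbitrary position offsets $d_{31},d_{32}$. The formation is therefore internally stable, although $A_1$ is not Hurwitz and $d_{31}$ may differ from $d_{32}$.

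## 5. The roles of memory and invariance

Theorem 1 raises two questions. Can static controls always be used? Is it enough that some controls preserve a zero error and that other controls drive every error to zero? Both answers are negative.

**Example 1.** Let $E=\{(3,2),(2,1)\}$, $\dot x_i=u_i\in\mathbb R$ and $z=x_3-x_1$. We may take $F=0$.

The matrix whose only nonzero row is $K_2\xi=\xi_1$ lies in $\mathcal R^0$, so $N_3^1=0$. Hence the matrix whose only nonzero row is $K_3=H$ lies in $\mathcal R$. It satisfies $HBK=H$, so $\mu=1$ and the formation is internally stable.

On the other hand, a locally Lipschitz static law $u_3(x_2,x_3)$ that preserves $z=0$ when $u_1=0$ must vanish identically. It then leaves $z$ constant.

**Example 2.** Take the same objects with $z=(x_3-x_1,\ x_2)$, and let $u_1=0$. Zero controls preserve $z=0$. There are also controls that drive every error to zero: object 2 moves to $x_1$, object 3 records this value and moves there, and object 2 returns to the origin.

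However, with $F=0$, the rows $K_2,K_3$ of any $K\in\mathcal R^0$ are multiples of $\xi\mapsto\xi_2$, and (7) stops at once. Thus $H\notin H\mathcal J$ and $\mu(s)=s$. The formation is not internally stable in $\mathcal U^{Lip}$.

**Remark 4.** For general errors, internal stability in $\mathcal U^{aff}$ contains the static output feedback problem. On the same chain take $A_3=A_1$, $\dot x_2=u_2$ and $z=(x_2-Cx_1,\ x_3-x_1)$. Object 2 can stabilize the first component. Preservation of $z=0$ forces $B_3u_3=B_3K(Cx_3-x_2)$ for some $K$. Static affine controls therefore exist exactly when some matrix $A_1+B_3KC$ is Hurwitz.

## Appendix

The letter $c$ denotes constants that may change from line to line. We use Rademacher's theorem in the following form: a locally Lipschitz map from a finite-dimensional space to a separable Hilbert space is Fréchet differentiable almost everywhere [14, Chapter 6].

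**Lemma 1.** *Let controls in $\mathcal U^{Lip}$ give $(\mathrm{IS})_0$, and fix $\theta>0$. The set $\mathcal M=\{x\mid Hx+h=0\}$ is nonempty and invariant. The maps sending an initial state $\zeta\in\mathcal M$ to $x\in C[0,\theta]$ and to $u\in L^2(0,\theta)$ are locally Lipschitz. They are differentiable at almost every $\zeta$, and we call such points regular. At a regular point their derivatives $\Phi(t)$ and $Q(t)$, which are linear maps on $M$, satisfy*
$$\dot\Phi=A\Phi+BQ,\quad \Phi(0)=I|_M,\quad \Phi(t)M\subset M,\quad \|Q_i(t)\eta\|\le\Lambda\max_{\tau\le t}\|C_i\Phi(\tau)\eta\|\tag{11}$$
*for some $\Lambda$, almost all $t$ and all $\eta\in M$. The same holds for (6) with $f=0$, with $F,v,M$ in place of $A,u,\mathcal M$.*

**Proof of Lemma 1.** The error lies in the closed set $h+\operatorname{Im}H$ and tends to zero, so $\mathcal M\neq\varnothing$. Invariance follows from $\beta(0,t)=0$.

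By (3) and Gronwall's inequality, $x$ and $u$ are locally Lipschitz functions of the initial state in the uniform norm on $[0,\theta]$. Rademacher's theorem gives differentiability of $u$, and the Cauchy formula then gives differentiability of $x$ and the equation for $\Phi$. Invariance gives $\Phi(t)M\subset M$.

Apply (3) to the solutions starting at $\zeta+\varepsilon\eta$ and $\zeta$, and divide by $\varepsilon$. Let $\varepsilon\to0$ along a sequence for which the difference quotients of $u$ converge almost everywhere. This proves the inequality in (11) for a countable dense set of $\eta$ outside one null set of times. It extends to all $\eta$ by continuity. ∎

**Proof of Proposition 1.** Let $x^\circ$ be a regular point, and consider the solution starting there. For almost all $t$ we have (11) and
$$H(Ax(t)+Bu(t))=0,\qquad H(A\Phi(t)+BQ(t))=0.$$
Choose such times $t_k\to0$. The values $u(t_k)$ and $Q(t_k)$ are bounded, so along a subsequence they converge to some $u^\circ$ and $Q^\circ$. In the limit,
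$$H(Ax^\circ+Bu^\circ)=0,\qquad H(A|_M+BQ^\circ)=0,\qquad \|Q_i^\circ\eta\|\le\Lambda\|C_i\eta\|\quad(\eta\in M).$$
The inequality shows that $Q_i^\circ=S_iC_i|_M$ for some $S_i$. ∎

**Proof of Proposition 2.** Let $\Psi=F$ or $\Psi=BK'$ with $K'\in\mathcal R$. By definition $\Psi M\subset M$. We show by induction on $r$ that $\Psi N_i\subset N_i^r$ for all $i$.

For $r=0$ this follows from $FN_i^0\subset N_i^0$ and from the last line of (7) in the limit. Suppose that it holds for $r$. Then $K\Psi\in\mathcal R$ for every $K\in\mathcal R^r$. Hence $BK\Psi\xi\in N_i^0$ for $\xi\in N_i$. Since also $\Psi\xi\in N_i^0$, we get $\Psi\xi\in N_i^{r+1}$. ∎

Let $\mathcal A$ be the algebra of all matrices that preserve $M$ and every $N_i$. It contains $F$ and $\mathcal J$. By definition $\mathcal R\mathcal A\subset\mathcal R$, so $\mathcal J\mathcal A\subset\mathcal J$.

**Proof of Proposition 3.** By these inclusions, $\mathcal B=\mathbb R[\bar F]+\bar{\mathcal J}$ is an algebra of operators on $X/M$, and $\bar{\mathcal J}$ is a two-sided ideal in it. The quotient is $\mathbb R[s]/(\mu)$.

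Let $p$ be an irreducible factor of $\mu$. Then $\mathbb R[s]/(p)$ is a simple quotient of the left $\mathcal B$-module $\mathcal B$. On it $\bar F$ acts as multiplication by $s$, and $\bar{\mathcal J}$ acts as zero.

Applying operators to a basis of $X/M$ embeds the module $\mathcal B$ in a direct sum of copies of $X/M$. By the Jordan–Hölder theorem, $\mathbb R[s]/(p)$ is therefore a composition factor of $X/M$. Write this factor as $W_1/W_0$ with $M\subset W_0\subset W_1$. These subspaces form a fixed pair, and $F$ has characteristic polynomial $p$ on their quotient. ∎

Two more lemmas are needed for Proposition 4. Given a fixed pair, call an active object $j$ *blind* if $W_1\subset M+N_j$, and *informed* otherwise. Let $V_b$ be the set of blind objects.

**Lemma 2.** *If $i$ is informed, then $\operatorname{Im}B^i\subset W_0$, and $i\notin L_j$ for every blind $j$.*

**Proof of Lemma 2.** Choose $\xi\in W_1$ and a linear functional $\ell$ that vanishes on $M+N_i$ and has $\ell(\xi)=1$. For $b\in\mathbb R^{m_i}$, the matrix whose only nonzero block row is $K_i=b\ell$ lies in $\mathcal R$. Hence $B^ib=BK\xi\in W_0$.

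If $j$ is blind, write $\xi=\eta+\xi'$ with $\eta\in M$ and $\xi'\in N_j$. Proposition 2 gives $B^ib=BK\xi'\in N_j\subset\ker C_j$. Since $b$ is arbitrary and $\hat B_i\ne0$, we have $i\notin L_j$. ∎

The next lemma is an elementary case of the familiar trace estimates for solutions of a linear partial differential equation on a noncharacteristic hyperplane.

**Lemma 3.** *Let $\eta^1,\dots,\eta^k\in M$. There is a constant $c$, depending only on $M$ and these vectors, with the following property. Let $\varphi_j:M\to\mathbb R$ be locally Lipschitz with $\sum_j\partial_{\eta^j}\varphi_j=0$ almost everywhere, let $b\in\mathbb R$, and put*
$$g(\zeta,s)=bs+\sum_j\varphi_j(\zeta+s\eta^j).$$
*Then $|b|\le c\|g\|_\infty$, where the supremum is taken over $M\times[0,1]$.*

**Proof of Lemma 3.** If $M=0$, then $b=g(0,1)-g(0,0)$. Otherwise fix a smooth compactly supported probability density $\psi$ on $M$. Convolution with $\psi$ preserves the hypotheses and does not increase $\|g\|_\infty$. We may therefore assume that the $\varphi_j$ are smooth.

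Put $q=k+2$. The function $g$ is annihilated by
$$\partial_s^2\prod_{j=1}^k(\partial_s-\partial_{\eta^j})=\sum_{r=0}^q\partial_s^{\,q-r}\mathcal D_r ,$$
where the $\mathcal D_r$ are constant-coefficient differential operators in $\zeta$ and $\mathcal D_0=1$. Let $g_r(s)=\int_M\psi\,\mathcal D_rg\,d\zeta$. Then $\sum_rg_r^{(q-r)}=0$. Integration by parts gives $|g_r(s)|\le c\|g\|_\infty$ on $[0,1]$.

Let $\mathcal I$ denote integration from $0$ to $s$. The function $p=\sum_r\mathcal I^rg_r$ satisfies $p^{(q)}=0$ and $|p|\le c\|g\|_\infty$ on $[0,1]$. It is a polynomial of degree less than $q$, so $|p'(0)|\le c\|g\|_\infty$.

Finally, $p'(0)=g_0'(0)+g_1(0)$, and $g_0'(0)=b$ by the hypothesis on the $\varphi_j$. ∎

**Proof of Proposition 4.** We work with (6) for $f=0$. Write $x(t;\xi)$ and $v(t;\xi)$ for its solution and control with initial state $\xi$. Fix $\theta>0$ and consider $0\le t\le\theta$.

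*Step 1: motions with zero error.* Let $\mathcal R_M$ and $\mathcal A_M$ be the spaces of restrictions to $M$ of matrices in $\mathcal R$ and $\mathcal A$. We claim that at every regular point
$$Q(t)\in\mathcal R_M\ \text{ for almost all }t,\qquad \Phi(t)\in\mathcal A_M\ \text{ for all }t.\tag{12}$$

By (11) and $FM\subset M$, we have $BQ(t)M\subset M$ almost everywhere. A linear map $Q$ on $M$ with $BQM\subset M$ lies in $\mathcal R_M$ as soon as $Q_i(M\cap N_i)=0$ for all $i$. Indeed, each $Q_i$ then extends linearly to $X$ so as to vanish on $N_i$. Since all spaces are finite-dimensional, it follows that
$$\operatorname{dist}(Q(t),\mathcal R_M)\le c\sum_i\big\|Q_i(t)|_{M\cap N_i}\big\|\le c\max_{\tau\le t}\operatorname{dist}(\Phi(\tau),\mathcal A_M).$$
The second inequality uses (11) and the fact that $C_i\Psi N_i=0$ for $\Psi\in\mathcal A$. On the other hand, the Cauchy formula and Proposition 2 give
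$$\operatorname{dist}(\Phi(t),\mathcal A_M)\le c\int_0^t\operatorname{dist}(Q(\tau),\mathcal R_M)\,d\tau .$$
Gronwall's inequality proves (12).

Now let $i\in L_j$ and $\eta\in M\cap(N_i+N_j)$. By (12), $\Phi(t)\eta\in N_i+N_j$, so its $i$-th block is zero. Thus the locally Lipschitz function $\zeta\mapsto x_i(t;\zeta)$ on $M$ has zero derivative along $\eta$ almost everywhere. Consequently,
$$x_i(t;\zeta+\eta)=x_i(t;\zeta)\qquad\text{for all }\zeta\in M.\tag{13}$$

*Step 2: motions of the blind objects.* Fix $\xi\in W_1$. For each $j\in V_b$ choose $\eta^j\in M$, independently of $\theta$, with $\xi-\eta^j\in N_j$. We claim that
$$v_j(t;\zeta+s\xi)=v_j(t;\zeta+s\eta^j)\qquad(j\in V_b,\ \zeta\in M,\ s\in\mathbb R).\tag{14}$$

Put $\hat x_i(t)=x_i(t;\zeta+s\eta^i)$ for blind $i$, and $\hat x_i(t)=e^{tA_i}(\zeta+s\xi)_i$ for passive $i$. Let $j$ be blind and $i\in L_j\cup\{j\}$. By Lemma 2, $i$ is blind or passive. In both cases
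$$\hat x_i(t)=x_i(t;\zeta+s\eta^j).$$
For blind $i\ne j$ this follows from (13), since $\eta^i-\eta^j\in M\cap(N_i+N_j)$. For passive $i$ it follows from $C_j\eta^j=C_j\xi$.

The $j$-th closed-loop equation involves only $C_jx$. Hence the blind and passive objects form a closed subsystem, and $\hat x$ solves it. Its initial data are the corresponding blocks of $\zeta+s\xi$. By uniqueness, $C_jx(\cdot\,;\zeta+s\xi)=C_jx(\cdot\,;\zeta+s\eta^j)$, which gives (14).

*Step 3: the estimate.* Let $\omega$ be a linear functional vanishing on $W_0$. For $\zeta\in M$ put
$$g(\zeta,s)=\omega\,x(\theta;\zeta+s\xi),\qquad \varphi_j(\zeta)=\int_0^\theta\omega\,e^{(\theta-\tau)F}B^jv_j(\tau;\zeta)\,d\tau .$$
By Lemma 2, $\omega e^{tF}B^i=0$ unless $i$ is blind. Also $\omega e^{\theta F}\zeta=0$. The Cauchy formula and (14) therefore give
$$g(\zeta,s)=s\,\omega e^{\theta F}\xi+\sum_{j\in V_b}\varphi_j(\zeta+s\eta^j).$$

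At a regular point, for almost every $\tau$, (12) gives $Q(\tau)=K|_M$ with some $K\in\mathcal R$. Since $K_j\eta^j=K_j\xi$ and $BK\xi\in W_0$,
$$\sum_{j\in V_b}\omega e^{(\theta-\tau)F}B^jQ_j(\tau)\eta^j=\omega e^{(\theta-\tau)F}BK\xi=0.$$
Integrating in $\tau$, we get $\sum_j\partial_{\eta^j}\varphi_j=0$ almost everywhere, so Lemma 3 applies.

The functional $\omega$ vanishes on $\ker H$, so $|\omega x|\le c\|Hx\|$. By (4), $\|g\|_\infty\le c\,\beta(\|H\xi\|,\theta)$. Lemma 3 now gives
$$|\omega e^{\theta F}\xi|\le c\,\beta(\|H\xi\|,\theta).$$
This constant depends on $H$, $\omega$ and the $\eta^j$, but not on $\theta$. It remains to let $\xi$ run through a basis of $W_1$ scaled so that $\|H\xi\|\le a$, and $\omega$ through a basis of the annihilator of $W_0$. ∎

**Proof of Theorem 1.** The implications (c) ⇒ (b) ⇒ (a) are immediate.

Assume (a). By Proposition 1, system (5) is solvable. For any of its solutions, Propositions 3 and 4 give $e^{t\operatorname{Re}\lambda}\le c\,\beta(a,t)$ for every root $\lambda$ of $\mu$. This proves (d) for every solution, together with the lower bound on $\beta$.

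Now assume (d) for one solution. We construct controls satisfying (8), which implies (c).

First consider (6) with $f=0$ and $\tilde x(0)=\xi$. A *sampled law* is a law $v_i(t)=\sum_{t_r\le t}G_{ir}(t)C_i\tilde x(t_r)$ with finitely many sampling instants. We use two elementary facts.

- The common kernel of a family of matrices is the common kernel of finitely many of them.
- On any interval of positive length, the integrals $\int\phi(\tau)e^{-\tau F}d\tau$ with continuous scalar $\phi$ fill the space $\mathbb R[F]$. Indeed, a functional annihilating these integrals annihilates $e^{-\tau F}$ on the interval. By analyticity it annihilates all powers of $F$.

*Step 1: signalling.* We show that for every $r$ and every $\theta>0$ there is a sampled law on $[0,\theta)$ such that, for all $\xi$:

(i) $v(t)=K(t)\xi$ with $K(t)\in\mathcal R$;

(ii) $\tilde x(\theta)=e^{\theta F}\xi$;

(iii) if all samples of object $i$ vanish, then $\xi\in N_i^r$.

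The samples are linear in $\xi$. Hence (iii) implies that, for $K\in\mathcal R^r$, the vector $K_i\xi$ is a linear function of the samples of object $i$.

For $r=0$ take $v=0$. The function $C_ie^{tF}\xi$ vanishes on $[0,\theta)$ only if $\xi\in N_i^0$, and finitely many samples suffice to test this.

To pass from $r$ to $r+1$, use the law for $r$ on $[0,\theta/2)$. In the remaining time choose disjoint intervals, one for each element $K$ of a basis of $\mathcal R^r$. Put $v=0$ outside them. On the interval $[t',t'')$ assigned to $K$, apply $v=\phi(t)K\xi$. This is a sampled law by (iii). Take $\phi=1$ on the first half of the interval, and choose it on the second half so that
$$\int_{t'}^{t''}\phi(\tau)e^{-\tau F}d\tau=0 .$$
Then (i) holds, and $\tilde x(t)=e^{tF}\xi$ at the ends of all the intervals. This gives (ii).

On the first half of $[t',t'')$,
$$C_i\tilde x(t)=C_ie^{tF}\xi+\int_0^{t-t'}C_ie^{\tau F}BK\xi\,d\tau .$$
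Add finitely many sampling instants that test whether this function vanishes identically. If all samples of object $i$ vanish, then $\xi\in N_i^0$ by the induction hypothesis. The displayed formula then gives $BK\xi\in N_i^0$ for every $K$ in the basis. Thus $\xi\in N_i^{r+1}$.

*Step 2: correction.* Use Step 1 on $[0,T/2)$, with $r$ so large that $\mathcal R^r=\mathcal R$. On $[T/2,T)$ apply $v=\sum_K\phi_K(t)K\xi$, where $K$ runs through a basis of $\mathcal R$. Then $\tilde x(t)=\Psi(t)\xi$ with $\Psi(t)M\subset M$ on $[0,T]$. By the second fact above, $\Psi(T)-e^{TF}$ can be made any element of $\mathcal J$.

Choose a real polynomial $p$ with $p\equiv1\pmod\mu$ that vanishes at all eigenvalues of $\bar F$ other than the roots of $\mu$. If $\mu=1$, take $p=0$. Since $e^{T\bar F}(p(\bar F)-I)\in\bar{\mathcal J}$, we can arrange that
$$\bar\Psi(T)=e^{T\bar F}p(\bar F).$$
The nonzero eigenvalues of this operator have the form $e^{T\lambda}$ with $\mu(\lambda)=0$. Hence $\|\bar\Psi(T)^k\|\le c(\alpha)e^{-\alpha kT}$ for $\alpha<\alpha_*$. If $\mu=1$, then $\bar\Psi(T)=0$.

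*Step 3: repetition.* On the $k$-th period apply the same law to $\tilde x(t)=x(kT+t)-x^*(t)$, $0\le t<T$. The resulting followers' controls belong to $\mathcal U^{per}$.

Now let $f$ be arbitrary. On each period the closed loop is the same linear system with bounded coefficients. Superposition and Gronwall's inequality give
$$\|z(kT+t)-\bar\Psi(t)z(kT)\|\le c\sup_{kT\le\tau\le kT+t}\|f(\tau)\|,\qquad0\le t\le T.$$
Iterating and summing a geometric series yields (8). It also yields $z(t)=0$ for $t\ge T$ when $\mu=1$ and $f=0$. ∎

In the remaining proofs, $\delta(t)$ denotes the difference of the closed-loop solutions starting at $x^\circ+\xi$ and $x^\circ$, with zero leaders' controls. Under $(\mathrm{IS})_0$ it satisfies $\dot\delta-A\delta\in\operatorname{Im}B$ and $H\delta\to0$.

**Proof of Corollary 1.** Weak connectedness gives $M=\{(\eta,\dots,\eta)\mid\eta\in\mathbb R^n\}$.

A solution of (5) yields 1) and 2). Take $D_i=-x_i^\circ$, let $a_*$ be the common block of $Ax^\circ+Bu^\circ$, and let $A_*$ represent $F|_M$. Conversely, 1) and 2) give the solution $x_i^\circ=-D_i$, $u_i^\circ=k_i$, $S_iC_ix=\Theta_ix_i$. We use this solution, for which $F=\operatorname{diag}(A_*,\dots,A_*)$. Let $X^-$ be the stable subspace of $F$.

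Suppose that $\mathcal S_i=\mathbb R^n$ for $i\notin R$. Then (9) says that the natural map $\mathbb R^n\to\prod_i\mathbb R^n/\mathcal S_i$ is onto. Equivalently,
$$M+\prod_{i\in V}\mathcal S_i=X.\tag{15}$$

*Necessity of 3).* The motion of a terminal component $R$ depends only on its own initial data. If $\xi$ vanishes on $R$, then $\delta$ vanishes on $R$, and so $\delta\to0$. Thus all objects outside $R$ are stabilizable.

Suppose that $R'$ is another terminal component. Replacing the blocks of $\xi$ on $R$ by zero does not change $\delta$ on $R'$. Hence, for every $\xi$, $\delta$ tends to zero on $R'$ and therefore everywhere. For $\xi\in M$ we have $\delta(t)\in M$, so
$$\dot\delta_1-A_*\delta_1\in\bigcap_i\operatorname{Im}\hat B_i .$$
Thus $A_*$ is stabilizable by inputs from this intersection. It can be made Hurwitz by adding a matrix with image in the intersection, and this change preserves 2).

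Suppose that $R$ is the only terminal component. The left-hand side of (15) is $F$-invariant and contains $M$, $\operatorname{Im}B$ and $X^-$. In the quotient of $X$ by this subspace, $\delta(t)$ equals $e^{tF}\xi$ and tends to zero for every $\xi$. But $F$ has no stable eigenvalues there. The quotient is therefore zero, which is (15).

*Sufficiency.* If $A_*$ is Hurwitz, the static control with $v=0$ works. Otherwise there is a single terminal component $R$. By Proposition 3, it is enough to prove $W_1\subset W_0+X^-$ for every fixed pair.

By Lemma 2, $W_0+X^-$ contains the copy of $\mathcal S_i$ in the $i$-th block for every informed $i$. If all objects are informed, (15) finishes the proof.

Otherwise the set $V'$ of blind and passive objects is nonempty, and no edge of $G_a$ leaves it. Every vertex has a path to $R$ in $G_a$, so $R\subset V'$. Let $\xi\in W_1$. For blind $j$ we have $C_j\xi\in C_jM$, so $\xi_i=\xi_j$ for $i\in L_j$. Hence all blocks $\xi_i$, $i\in V'$, coincide. After subtracting an element of $M$, the vector $\xi$ is supported on informed objects outside $R$. For these objects $\mathcal S_i=\mathbb R^n$, so $\xi\in W_0+X^-$.

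*Static controls.* It remains to treat the case in which $R$ is a leader. For each follower let $\pi(i)$ be the next vertex on a shortest path to the leader. Put $v_i=\Gamma_iz_{i\pi(i)}$, where $A_*+B_i\Gamma_i$ is Hurwitz.

The closed-loop matrix $F'$ preserves $M$. It also preserves the complementary subspace of vectors with zero leader block, on which it is block triangular with Hurwitz diagonal blocks. Therefore $\dot z=\bar F'z+Hf$ with $\bar F'$ Hurwitz. ∎

**Proof of Corollary 2.** Here $M$ consists of the vectors $(\Pi_ix_0)_{i\in V}$, so the last equation of (5) is the first equation of (10). Given this equation, a solution $(x^\circ,u^\circ)$ can be replaced by $(x^\circ+\eta,u^\circ+S\eta)$ for any $\eta\in M$. We may thus take $x_i^\circ=p_i$. The vector $Ax^\circ+Bu^\circ$ then has zero leader blocks, so it lies in $M$ exactly when it is zero. Hence (5) is solvable if and only if 2) holds.

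If $(\mathrm{IS})_0$ holds and $\xi$ has zero leader blocks, then so does $\delta$. Since $\Omega$ is nonsingular, $\delta\to0$. This proves the necessity of 1).

Assume 1) and 2). If $G$ is acyclic, put $v_i=\Gamma_iP_i^{-1}e_i$, where $A_i+B_i(S_{ii}+\Gamma_i)$ is Hurwitz. The triangularity argument at the end of the preceding proof applies to the subspace of vectors with zero leader blocks.

Suppose instead that all followers are active. Take a fixed pair and $\xi\in W_1$. After subtracting an element of $M$, we may assume that the leader blocks of $\xi$ vanish.

For blind $j$, the block $(H\xi)_j$ depends only on $C_j\xi\in C_jM$, so it is zero. By Lemma 2, $\Omega$ is block triangular with respect to the division into blind and informed followers. Its blind diagonal block is therefore nonsingular, and $\xi_j=0$ for all blind $j$.

By 1), the system $\dot\chi=A\chi+Bu$ has a trajectory with $\chi(0)=\xi$ and $\chi\to0$ for which $\chi$ and $u$ are supported on informed objects. Lemma 2 gives $C_j\chi=0$ for blind $j$, and then
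$$\dot\chi-F\chi=B(u-S\chi)\in W_0 .$$
Hence $e^{tF}\xi\to0$ modulo $W_0$. By Proposition 3, $\mu$ is Hurwitz. ∎

## 6. Conclusion

For linear formations with any directed graph and any affine error, internal stability in $\mathcal U^{Lip}$ is decided by the linear system (5) and the fixed polynomial $\mu$. Periodic affine controls with finite memory stabilize every formation that is internally stable in this class, with the optimal decay exponent.

Static affine controls suffice for edge errors on a weakly connected graph with a leader, and for nondegenerate aggregated errors on an acyclic graph. For general errors memory can be necessary. Throughout, the gains are computed from an exact model of the whole formation, and each follower measures its own full state and those of its neighbours. Controls that violate (3), such as sliding-mode laws, are not covered.
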